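# The worst-case error of differentially private MSR consensus on robust digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DP-MSR algorithm of Fiore and Russo, agents add noise to their messages and discard the $f$ largest and $f$ smallest messages they receive. We determine, up to universal constants, how far $f\ge1$ faulty agents can push the other agents outside the range of their initial conditions. Let $m=r-2f\ge1$, $n\ge24r$ and $\varepsilon\le1$. Under $\varepsilon$-differential privacy with adjacency bound $\delta$, the worst expected error over $r$-robust digraphs with $n$ nodes has order
$$\frac{\delta}{\varepsilon}\left(\frac1m\log\binom{m+f}{f}+\sqrt{\frac{\log(n/m)}{m}}+\frac{\log(n/m)}{m}\right).$$
Decaying Laplace noise attains this order. No zero-mean additive noise that is independent between agents does better, even if it is correlated in time and tuned to the graph. For fixed $f$ and $r$, the error therefore grows like $\log n$. We also prove logarithmic growth, with a single faulty agent, for all trimming rules with weights bounded below, under any fixed summable schedule of independent private noise. In both constructions, every non-faulty agent hears the faulty ones.

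## 1 Introduction

Agents that run a consensus protocol may need to hide their initial conditions and also to withstand faulty neighbors. The usual tool for the first task is added noise, and the usual tool for the second is removal of extreme messages. We show that a faulty agent can use the second tool to amplify the first, and we determine the size of this effect. We begin with the closest earlier work.

**Differential Privacy.** Private consensus by decaying Laplace noise is due to Huang, Mitra and Dullerud [1]. Nozari, Tallapragada and Cortés [2] obtained an unbiased linear algorithm and showed that a single perturbation of the initial conditions is optimal within their family of Laplace designs. Without faults, the error can be made to decrease like $n^{-1/2}$. Lower bounds that combine privacy with faulty participants are known for aggregation by a server [3–5], where the network topology plays no role.

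**Resilient Consensus.** Without noise, Mean-Subsequence-Reduced (MSR) algorithms tolerate $f$ faulty agents on $(2f+1)$-robust digraphs [6,7]. Fiore and Russo [8] added decaying Laplace noise of initial scale $c$ and ratio $q$, obtaining the DP-MSR algorithm. They state that the expected consensus value lies within the range of the non-faulty initial conditions, and they bound its variance by $c^2(n-f)/(2(1-q^2))$. Their variance lower bound is $O(1/n)$ for fixed $c$ and $q$. Accuracy is considered further in [9] and, for vector states, by Liu et al. [10], who also state a guarantee of safety in expectation. We know of no earlier matching bounds, and of no lower bound that grows with the number of agents.

### 1.1 Contributions of the paper

**(i)** We find the worst-case error of DP-MSR for all $f\ge1$, $r\ge2f+1$, $n\ge24r$ and $\varepsilon\le1$. It cannot be improved by any zero-mean additive noise that is independent between agents (Theorem 2). In this range, error $O(\delta/\varepsilon)$ on all $r$-robust digraphs is attainable exactly when $r-2f=\Omega(f+\log n)$.

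**(ii)** The lower bound is a bias, so the statements on the mean in [8, Propositions 1 and 2] do not hold. Against attacks fixed in advance, we bound the variance of DP-MSR independently of $n$ (Proposition 3). Thus, for fixed parameters and large $n$, the states can concentrate around a wrong value.

**(iii)** Logarithmic growth persists for W-MSR and all other trimming rules with weights bounded below, under a fixed summable schedule of independent private noise. One faulty agent that sends a constant suffices, for any trimming parameter $f\ge1$ (Theorem 3).

## 2 Mathematical Preliminaries

Logarithms are natural. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. We set $x^\pm=\max\{\pm x,0\}$, and $\mathbf 1_S$ is the indicator vector of $S$.

The sum of the $t$ largest entries of a vector $u$ is $\mathrm{top}_t(u)$. This function is convex, nondecreasing, positively homogeneous and subadditive. The average $\mathrm{top}_t(u)/t$ is nonincreasing in $t$.

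For positive integers $m$ and $f$, put
$$h=\frac1m\log\binom{m+f}{f}=\frac1m\sum_{s=1}^m\log\Big(1+\frac fs\Big).$$
The second form shows that $h$ is nonincreasing in $m$ and that $h\ge\log(1+f/m)$.

### 2.1 Probability theory

The law $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. Throughout, $\xi=(\xi_i)$ has independent $\mathrm{Lap}(1)$ entries. We use three standard facts.

- **(P1)** Suppose $X,Y$ have the same finite mean and $\mathbb E(X-t)^+\ge\mathbb E(Y-t)^+$ for all $t$. Then $\mathbb E\psi(X)\ge\mathbb E\psi(Y)$ for every convex $\psi$ [11, Section 3.A].
- **(P2)** Every Lipschitz function $\psi$ satisfies $\mathrm{var}\,\psi(\xi)\le4\,\mathbb E\|\nabla\psi(\xi)\|_2^2$ [12].
- **(P3)** The expected maximum of $K\ge2$ independent variables is $\gtrsim\log K$ if they are $\mathrm{Lap}(1)$, and $\gtrsim\sqrt{\log K}$ if they are standard Gaussian.

**Lemma 1.**

(a) Let $Y_1,\dots,Y_K$, $K\ge2$, be the averages of $\xi$ over disjoint sets of size $t$. Then $\mathbb E\max_jY_j\gtrsim(\log K)/t+\sqrt{(\log K)/t}$.

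(b) For $1\le t<N$, we have $\mathbb E\,\mathrm{top}_t(\xi_1,\dots,\xi_N)\gtrsim\log\binom Nt$.

(c) Let $t\ge m$ and $\zeta=\mathrm{top}_t(\xi_1,\dots,\xi_{t+f})/(t+1)$. For $0<\lambda\le m/4$, we have $\log\mathbb Ee^{\lambda\zeta}\le3\lambda h+8\lambda^2/m$.

*Proof.* (a) Condition on one entry of each set. Jensen's inequality and (P3) give the first term. For the second, write $\xi_i=\sqrt{2E_i}\,G_i$ with independent standard exponential $E_i$ and standard Gaussian $G_i$. Condition on the $G_i$ and use $\mathbb E\sqrt{2E_i}\ge1$.

(b) We have $\mathrm{top}_t(\xi)=\sum_i\xi_i+\mathrm{top}_{N-t}(-\xi)$, so we may assume $t\le N/2$. Take the maximum in each of $t$ disjoint groups of size $\lfloor N/t\rfloor$. By (P3), the expectation is
$$\gtrsim t\log\lfloor N/t\rfloor\gtrsim t\log(eN/t)\ge\log\binom Nt.$$

(c) Put $N=t+f$. For $s\le N/2$, summing over subsets gives
$$\mathbb Ee^{\mathrm{top}_s(\xi)/2}\le\binom Ns(4/3)^s\le\binom Ns^{3/2},$$
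because $\binom Ns\ge2^s$. Hence $\log\mathbb Ee^{z\,\mathrm{top}_s(\xi)}\le3z\log\binom Ns$ for $0\le z\le1/2$. Taking $z=\lambda/(t+1)\le1/4$ settles the case $t\le f$.

If $t>f$, apply the Cauchy–Schwarz inequality to the identity in (b). Since $\log\mathbb Ee^{y\xi_1}\le2y^2$ for $|y|\le1/2$, we get
$$\log\mathbb Ee^{\lambda\zeta}\le4Nz^2+3z\log\binom Nf\le\frac{8\lambda^2}m+3\lambda h.\qquad\square$$

### 2.2 Directed graphs and $r$-robustness

Let $\mathcal G$ be a digraph without loops on $n$ nodes. Node $i$ *listens to* its set of in-neighbors $\mathcal N_i$. A set $S$ is *$r$-reachable* if $|\mathcal N_i\setminus S|\ge r$ for some $i\in S$.

**Definition 1** [7]. The digraph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.

We always take $f\ge1$ and $m=r-2f\ge1$. Applying the definition to a node and its complement gives $|\mathcal N_i|\ge r$.

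## 3 Problem Formulation

Agent $i$ starts from $\theta_i(0)=\theta_{0,i}$. At time $k$ it sends $x_i(k)=\theta_i(k)+\eta_i(k)$, where $\eta_i(k)$ is noise. It then discards the $f$ largest and $f$ smallest messages received. Let $\mathcal N_i^*(k)$ be the senders of the remaining $m_i=|\mathcal N_i|-2f\ge m$ messages. The update is
$$\theta_i(k+1)=a_i\Big(\theta_i(k)+\sum_{j\in\mathcal N_i^*(k)}x_j(k)\Big),\qquad a_i=\frac1{m_i+1}.\tag{1}$$
DP-MSR is the case of independent noise $\eta_i(k)\sim\mathrm{Lap}(cq^k)$ with $1/2<q<1$.

More generally, we call the noise *admissible* if:

- the processes $\eta_i=(\eta_i(k))_{k\ge0}$ are independent of one another;
- their laws do not depend on the initial conditions;
- each $\eta_i(k)$ is integrable and has mean zero.

The laws may depend on the agent and the graph, and any dependence across time is allowed.

### 3.1 Adversary model and resilient consensus

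The agents in a set $\mathcal F$, with $|\mathcal F|\le f$, are faulty. They may know the whole execution and send arbitrary messages. State vectors are indexed by the non-faulty agents. We use the following result of Vaidya, Tseng and Liang [6], whose graph condition is implied by $(2f+1)$-robustness.

**Theorem 1** [6]. On a $(2f+1)$-robust digraph, with no noise and at most $f$ faulty agents, the non-faulty states under (1) converge to a common limit.

### 3.2 Differential privacy

**Definition 2** [8]. The dynamics is *$\varepsilon$-differentially private* if changing one non-faulty initial condition by at most $\delta$ changes the probability of each measurable set of message sequences by a factor of at most $e^\varepsilon$.

We call admissible noise *private* if this holds when $\mathcal F=\emptyset$. Put $v_i=(1,a_i,a_i^2,\dots)$.

**Lemma 2.** Admissible noise is private if and only if
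$$\mathbb P\{\eta_i+tv_i\in A\}\le e^\varepsilon\,\mathbb P\{\eta_i\in A\}\tag{2}$$
for all $i$, all $|t|\le\delta$ and all measurable $A$. In that case, Definition 2 also holds under every attack computed from the transmitted messages alone.

*Proof.* Unrolling (1) gives
$$x_i(k)-\sum_{s<k}a_i^{k-s}\sum_{j\in\mathcal N_i^*(s)}x_j(s)=a_i^k\theta_{0,i}+\eta_i(k).$$
So the messages determine the independent sequences $\theta_{0,i}v_i+\eta_i$. Conversely, under such an attack these sequences determine the messages recursively. $\square$

For DP-MSR, the bound $a_i\le1/2$ gives (2) with
$$\varepsilon=\frac\delta c\sum_{k\ge0}(2q)^{-k}=\frac{2q\delta}{c(2q-1)},$$
as in [8, Proposition 4(i)]. In particular, the choice $q=3/4$, $c=3\delta/\varepsilon$ is private.

### 3.3 Problem statement

Let $I_0$ be the convex hull of the non-faulty initial conditions. Define
$$\mathrm{err}(\mathcal G,\eta)=\sup\ \limsup_{k\to\infty}\ \mathbb E\max_{i\notin\mathcal F}\mathrm{dist}(\theta_i(k),I_0),$$
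where the supremum is over faulty sets, attacks and initial conditions. Put
$$\Lambda=\log\frac nm,\qquad\Gamma=h+\sqrt{\frac\Lambda m}+\frac\Lambda m.$$

**Theorem 2.** Let $f\ge1$, $r\ge2f+1$, $n\ge24r$, $\delta>0$ and $0<\varepsilon\le1$. Then
$$\max_{\mathcal G}\ \inf_\eta\ \mathrm{err}(\mathcal G,\eta)\asymp\frac\delta\varepsilon\,\Gamma,$$
where $\mathcal G$ ranges over $r$-robust digraphs on $n$ nodes and $\eta$ over private admissible noise. DP-MSR with $q=3/4$ and $c=3\delta/\varepsilon$ satisfies the upper bound on every such graph.

The theorem follows from Propositions 1 and 2.

## 4 The skip ring

We now construct the graph for the lower bound. Set
$$M=2m+4,\qquad a=\frac1M,\qquad K=\Big\lfloor\frac{n-5r}{2r}\Big\rfloor\ge9.$$
Let $g_0=\dots=g_{K-1}=1$ and $g_K=\lceil(2r-1)/(M-1)\rceil$. Since $f(2m+3)\ge4f+2m-1=2r-1$, every $g_j$ is at most $f$.

The *skip ring* has a set $\mathcal F$ of $f$ nodes and layers $L_0,\dots,L_K$, indexed modulo $K+1$, with
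$$|L_{j+1}|=g_j(M-2)+f.$$
The layers $L_1,\dots,L_K$ have size $2m+2+f\le2r$, and $2r-1\le|L_0|\le4r$. At most $n$ nodes have been used, and we call the rest *spare*. The edges are as follows.

1. A node of $L_j$ listens to all of $\mathcal F$, all of $L_{j+1}$, any $g_j-1$ other nodes of $L_j$, and any $g_j$ nodes of $L_{j+3}$.
2. A node of $\mathcal F$ listens to $L_0$.
3. A spare node listens to $\mathcal F\cup L_0$.

Counting in-neighbors gives $m_i+1=g_jM$ for $i\in L_j$.

**Lemma 3.** The skip ring is $r$-robust.

*Proof.* Let $S$ be nonempty and not $r$-reachable. We claim that some node of $S$ listens to all of $L_0$. This is clear if $S$ contains a spare node or a node of $\mathcal F$. Otherwise, $|\mathcal F\cup L_{j+1}|\ge r$ shows that $S$ meets $L_{j+1}$ whenever it meets $L_j$. Hence $S$ meets $L_K$, which proves the claim.

It follows that $|L_0\setminus S|\le r-1$. Since $|L_0|\ge2r-1$, any two such sets intersect. $\square$

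Let $H_i=\mathcal N_i\setminus\mathcal F$. If the faulty messages are the largest ones, the noise-free update is
$$(Tu)_i=a_i\big(u_i+\mathrm{top}_{m_i}((u_j)_{j\in H_i})\big).\tag{3}$$
By Theorem 1, $T^ku\to\Phi(u)\mathbf 1$ for some number $\Phi(u)$. The function $\Phi$ inherits convexity, monotonicity and positive homogeneity from $T$. It also satisfies
$$\Phi(Tu)=\Phi(u),\qquad\Phi(u+t\mathbf 1)=\Phi(u)+t.$$

The next lemma says that each layer alone can lift the consensus value by a constant, however long the ring is. Tracing influence backward in time gives a random walk on the layers. The self-weight makes this walk lag, and the edges from $L_{j+3}$ let it catch up when needed. The idea of steering a walk by weak local control goes back to Azar et al. [13].

**Lemma 4.** For every $j$, we have $\Phi(\mathbf 1_{L_j})\ge3/10$.

*Proof.* Suppose $u\ge y_0,y_1,y_3$ on $L_l,L_{l+1},L_{l+3}$, respectively. Then on $L_l$,
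$$Tu\ge\max\{ay_0+(1-a)y_1,\ \ ay_0+(1-2a)y_1+ay_3\}.\tag{4}$$
Indeed, in (3) we may select the $g_l-1$ in-neighbors in $L_l$, together with either $g_l(M-1)$ nodes of $L_{l+1}$, or $g_l(M-2)$ nodes of $L_{l+1}$ and the $g_l$ in-neighbors in $L_{l+3}$. The first selection is available because $g_l\le f$.

Consider the Markov chain on $\{0,1,2,\dots\}$ that moves from $D$ to $D+1$ with probability $a$, moves to $D-2$ with probability $a$ if $D\ge2$, and otherwise stays. Let $p_k(D)$ be the probability of being at $1$ after $k$ steps from $D$. We claim that
$$T^k\mathbf 1_{L_j}\ge p_k(D)\quad\text{on }L_{j+1-k-D},\qquad\text{for all }k,D\ge0.\tag{5}$$
This is clear for $k=0$. For the inductive step, put $l=j-k-D$. At time $k$, the layers $l$, $l+1$ and $l+3$ correspond to $D+1$, $D$ and $D-2$. Apply the first bound in (4) if $D<2$, and the second if $D\ge2$.

The chain is irreducible and aperiodic. Its balance equations are
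$$\pi_0=\pi_2,\qquad\pi_1=\pi_0+\pi_3,\qquad2\pi_D=\pi_{D-1}+\pi_{D+2}\quad(D\ge2).$$
With $\gamma=(\sqrt5-1)/2$, they have the summable solution $\pi_0=\gamma\pi_1$ and $\pi_D=\gamma^{D-1}\pi_1$ for $D\ge1$. Normalizing gives $\pi_1=1/(1+\sqrt5)>3/10$. Thus $p_k(1)\to\pi_1$, and (5) proves the lemma. $\square$

## 5 Accuracy of private MSR algorithms

### 5.1 Lower bound

We first show that any private noise is at least as harmful as a single Laplace perturbation. Put $b=\delta/\varepsilon$.

**Lemma 5.** Let the noise be private and admissible, with $\varepsilon\le1$. If $\psi$ is a convex Lipschitz function of finitely many coordinates, then
$$\mathbb E\psi(\eta_i)\ge\mathbb E\psi\big(\tfrac b4\,\xi_iv_i\big).$$

*Proof.* Truncate all sequences at a time after which $\psi$ does not depend on them. Write $\eta_i=Xv_i+Z$ with $X=\eta_i(0)$. A shift along $v_i$ changes $X$ and leaves $Z$ fixed. So (2) implies, for almost every value of $Z$,
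$$\mathbb P\{X\pm\delta\in A\mid Z\}\le e^\varepsilon\,\mathbb P\{X\in A\mid Z\}\qquad\text{for all Borel }A.$$
(It suffices to check this on a countable generating algebra.)

Let $X'=X-\mathbb E[X\mid Z]$. For $t\ge0$, apply the last inequality $s=\lceil(t+b)/\delta\rceil$ times. This gives
$$\begin{aligned}\mathbb E[(X'-t)^+\mid Z]&\ge e^{-s\varepsilon}\,\mathbb E[(X'+s\delta-t)^+\mid Z]\ge e^{-s\varepsilon}(s\delta-t)\\&\ge b\,e^{-t/b-2}\ge\tfrac b8e^{-4t/b}=\mathbb E\big(\tfrac b4\xi_i-t\big)^+.\end{aligned}$$
The same bound holds for $-X'$. Since both means are zero, the comparison extends to $t<0$.

Now $\eta_i=X'v_i+Z'$, where $Z'$ is a function of $Z$ with mean zero. By (P1), applied conditionally on $Z$, replacing $X'$ by an independent $\frac b4\xi_i$ does not increase $\mathbb E\psi$. Jensen's inequality then removes $Z'$. $\square$

**Lemma 6.** On the skip ring, $\mathbb E\Phi(\xi)\gtrsim\Gamma$.

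*Proof.* All entries of $\mathbb ET\xi$ are nonnegative. On $L_0$ they equal $a\,\mathbb E\,\mathrm{top}_{M-1}(\xi_1,\dots,\xi_{M-1+f})$, which is $\gtrsim h$ by Lemma 1(b). Jensen's inequality and Lemma 4 give
$$\mathbb E\Phi(\xi)=\mathbb E\Phi(T\xi)\ge\Phi(\mathbb ET\xi)\gtrsim h.\tag{6}$$

For $1\le j\le K$, fix $A_j\subseteq L_j$ of size $M-1$. Then $T\mathbf 1_{A_j}\ge(1-a)\mathbf 1_{L_{j-1}}$, and so
$$\Phi(\mathbf 1_{A_j})\ge\tfrac56\cdot\tfrac3{10}=\tfrac14.$$
Let $Y_j$ be the average of $\xi$ over $A_j$. Let $J$ be the index of the largest $Y_j$, and put $\mu=\mathbb EY_J$.

By symmetry, $\mathbb E[Y_J\mid J]=\mu$ and $\mathbb E[\sum_jY_j\mid J]=0$. Therefore $\mathbb E[\xi\mid J]$ equals $\mu$ on $A_J$, equals $-\mu/(K-1)$ on the other $A_j$, and vanishes elsewhere. Since $K\ge9$,
$$\mathbb E\Phi(\xi)\ge\mathbb E\Phi(\mathbb E[\xi\mid J])\ge\mu\,\mathbb E\Phi\big(\mathbf 1_{A_J}-\tfrac18\mathbf 1\big)\ge\frac\mu8.$$
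We have $K\ge\sqrt{n/r}$ and $M-1\le5m$. Lemma 1(a) now yields
$$\mathbb E\Phi(\xi)\gtrsim\frac{\log(n/r)}m+\sqrt{\frac{\log(n/r)}m}.\tag{7}$$

Finally, $\Lambda=\log(n/r)+\log(1+2f/m)\le\log(n/r)+2h$. Also $\sqrt{2h/m}\le h+1/m$ and $\log(n/r)\ge1$. Thus (6) and (7) together give $\mathbb E\Phi(\xi)\gtrsim\Gamma$. $\square$

**Proposition 1.** Under the assumptions of Theorem 2, consider the skip ring with any private admissible noise and all initial conditions zero. There is a deterministic sequence $B_k$ such that, if every faulty agent sends $B_k$ at time $k$, then
$$\liminf_{k\to\infty}\mathbb E\theta_i(k)\gtrsim\frac\delta\varepsilon\,\Gamma\qquad\text{for all }i\notin\mathcal F.$$

*Proof.* First consider the execution $\tilde\theta$ in which the faulty messages are always the largest:
$$\tilde\theta_i(k+1)=a_i\Big(\tilde\theta_i(k)+\mathrm{top}_{m_i}\big((\tilde\theta_j(k)+\eta_j(k))_{j\in H_i}\big)\Big).$$
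By induction, $\tilde\theta_i(k)$ is a convex Lipschitz function of the noise. Using independence, apply Lemma 5 to one agent at a time. The expectation does not increase when every $\eta_j$ is replaced by $\frac b4\xi_jv_j$.

With this new noise, the messages satisfy $x(0)=\frac b4\xi$ and $x(k+1)=Tx(k)$. Hence, by dominated convergence,
$$\mathbb E\tilde\theta_i(k)\ge\tfrac b4\,\mathbb E(T^k\xi)_i\longrightarrow\tfrac b4\,\mathbb E\Phi(\xi).$$

It remains to use finite attack signals. In $\tilde\theta$, the non-faulty messages at time $k$ are at most $Z_k=\sum_{s\le k}\max_j|\eta_j(s)|$, which is integrable. Sending $B_k$ changes that step by at most $(Z_k-B_k)^+$. Since (1) is nonexpansive in the maximum norm,
$$\|\theta(k)-\tilde\theta(k)\|_\infty\le\sum_{s\ge0}(Z_s-B_s)^+.$$
Choose the $B_s$ so large that the right side has mean at most $\frac b8\mathbb E\Phi(\xi)$. Lemma 6 completes the proof. $\square$

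**Remark 1.** Propositions 1 and 2 of [8] would give mean zero here. Their proofs take expectations as though the retained sets $\mathcal N_i^*(k)$, and the resulting averaging matrices, were independent of the noise. These sets are obtained by sorting the noisy messages, so that independence fails.

### 5.2 Upper bound

**Proposition 2.** On every $r$-robust digraph with $n\ge24r$ nodes, DP-MSR satisfies
$$\mathrm{err}(\mathcal G,\eta)\lesssim\frac{c\,\Gamma}{1-q}.$$

*Proof.* For each non-faulty $i$, fix a set $H_i$ of exactly $m_i+f$ non-faulty in-neighbors, and define $T$ by (3). Only $f$ in-neighbors lie outside $H_i$. So the $(f+s)$-th largest message received is at most the $s$-th largest message from $H_i$. Under any attack, therefore,
$$\theta(k+1)\le T\theta(k)+cq^k\zeta(k),\qquad\zeta_i(k)=a_i\,\mathrm{top}_{m_i}\Big(\Big(\frac{\eta_j(k)}{cq^k}\Big)_{j\in H_i}\Big).$$

Each entry of $Tu$ is an average of at least $m+1$ distinct entries of $u$. Hence every entry of $T^su$, for $s\ge1$, is at most $\mathrm{top}_{m+1}(u)/(m+1)$. Put $W_k=\mathrm{top}_{m+1}(\zeta(k))/(m+1)$. Monotonicity and subadditivity of $T$ give
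$$\max_i\theta_i(k+1)\le\max I_0+\sum_{s<k}cq^sW_s^++cq^k\max_i\zeta_i(k)^+.\tag{8}$$
The expectation of the last term tends to zero.

By convexity, $e^{\lambda W_k}\le(m+1)^{-1}\sum_ie^{\lambda\zeta_i(k)}$. Combine this with $e^{\lambda W_k^+}\le1+e^{\lambda W_k}$ and Lemma 1(c). For $0<\lambda\le m/4$ we obtain
$$\mathbb EW_k^+\le\frac{\log(2n/m)}\lambda+3h+\frac{8\lambda}m.$$
The choice $\lambda=\min\{m/4,\sqrt{m\Lambda}\}$ gives $\mathbb EW_k^+\lesssim\Gamma$. Insert this in (8), and repeat the argument with all signs reversed. $\square$

This completes the proof of Theorem 2.

**Remark 2.** We have $\Gamma=O(1)$ if and only if $m=\Omega(f+\log n)$. Necessity follows from $\Gamma\ge\log(1+f/m)+\log(n/m)/m$. Sufficiency follows from $\binom{m+f}f\le2^{m+f}$.

Accuracy is measured in [8] by the deviation from the mean. The next result shows that this measure misses the growth found in Proposition 1.

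**Proposition 3.** Run DP-MSR on an $r$-robust digraph, with deterministic initial conditions and deterministic attack signals fixed in advance. For every $k$ and every $i\notin\mathcal F$,
$$\mathrm{var}\,\theta_i(k)\le\frac{4c^2}{(m+1)(1-q^2)}.$$

*Proof.* The state $\theta_i(k)$ is a continuous, piecewise linear, nondecreasing function of the noise. Raising one $\eta_j(s)$ by $t$ raises every later state by at most $t/(m+1)$. Raising all $\eta_j(s)$ by $t$, for one time $s$, raises every later state by at most $t$.

So, almost everywhere, the partial derivatives with respect to the noise at time $s$ lie in $[0,1/(m+1)]$ and sum to at most $1$. Their squares sum to at most $1/(m+1)$. Apply (P2) and sum $c^2q^{2s}$ over $s$. $\square$

### 5.3 Other update rules

We now show that changing the weights in (1) does not remove the logarithm. Let $\mathrm{lo}$ and $\mathrm{hi}$ be the minimum and maximum of $\theta_i(k)$ and the messages from $\mathcal N_i^*(k)$. We adapt the notion of safe averaging used by Charron-Bost, Függer and Nowak [14].

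**Definition 3.** For $0<\alpha\le1/2$, an update rule is *$\alpha$-safe* if it always satisfies
$$(1-\alpha)\,\mathrm{lo}+\alpha\,\mathrm{hi}\le\theta_i(k+1)\le\alpha\,\mathrm{lo}+(1-\alpha)\,\mathrm{hi}.$$

Such a rule may be nonlinear and may depend on time, history and the graph. The midpoint rule is an example. So is W-MSR [7] with weights at least $\alpha$, since the values it retains span the same interval $[\mathrm{lo},\mathrm{hi}]$.

**Theorem 3.** Fix $f\ge1$, $r\ge2f+1$, $\alpha\in(0,1/2]$ and $\delta,\varepsilon>0$. Let the $\eta_i(k)$ be independent, each distributed as a fixed variable $\eta(k)$, with $\sigma=\sum_k\mathbb E|\eta(k)|<\infty$. Assume that the first message is private:
$$\mathbb P\{\eta(0)\pm\delta\in A\}\le e^\varepsilon\,\mathbb P\{\eta(0)\in A\}\quad\text{for all Borel }A.$$
For all sufficiently large $n$, there is an $r$-robust digraph on $n$ nodes, with in-degrees at most $3r$, on which one faulty agent sending a constant forces
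$$\liminf_{k\to\infty}\mathbb E\min_{i\notin\mathcal F}\theta_i(k)\ge\kappa\,\frac\delta\varepsilon\log n$$
from zero initial conditions, for every $\alpha$-safe rule. Here $\kappa>0$ depends only on $\alpha$ and $r$. The same holds if each agent replaces its initial state by its first message.

*Proof.* Set $\beta=1+\alpha$ and $\rho=1-\alpha^2/2$. Choose an integer $\ell\ge2$ with $\beta^{1-\ell}\le\alpha/2$. Put $Q=2\beta^\ell/\alpha^2$, and choose an integer $w$ with $Q\beta^{-w}\le1/4$.

*The graph.* Divide the $n-1$ non-faulty nodes into layers $L_j$, $j\in\mathbb Z_K$, each of size $2r$ or $2r+1$. A node of $L_j$ listens to the faulty node, to all of $L_{j+1}$, and to $f$ nodes of $L_{j+\ell}$. The faulty node listens to $L_0$.

A nonempty set that is not $r$-reachable contains a strict majority of some layer, hence of the next layer, and hence of all layers. Two such sets intersect, so the graph is $r$-robust.

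*A recursion.* All non-faulty states and messages are bounded in absolute value by the integrable variable $Z=\sum_k\max_i|\eta_i(k)|$. Let the faulty agent send $B$, and work on the event $\{Z<B\}$.

Let $u_k(j)$ be the smallest state in $L_j$ at time $k$. Put $\nu_k(j)=\max_{i\in L_j}\eta_i(k)^-$ and $z_k=u_k-\nu_k$. At a node of $L_j$, at most $f$ messages are below $z_k(j+1)$. At least $f+1$ messages, including the faulty one, are at least $z_k(j+\ell)$. Thus, for $s\in\{0,\alpha\}$,
$$u_{k+1}(j)\ge(1-s)\min\{z_k(j),z_k(j+1)\}+s\,z_k(j+\ell).\tag{9}$$

*A block with large noise.* Put $S=(2r+1)(w+1)$ and $\tau=\delta\lfloor(\log n)/(2\varepsilon S)\rfloor$. Form $\lfloor K/(w+1)\rfloor$ disjoint blocks of $w+1$ consecutive layers. Call a block *good* if $\eta_i(0)\ge\tau$ for all its agents.

Privacy gives $p_0=\mathbb P\{\eta(0)\ge0\}>0$ and $\mathbb P\{\eta(0)\ge\tau\}\ge p_0e^{-\varepsilon\tau/\delta}$. Each block is therefore good with probability at least $p_0^Sn^{-1/2}$. The blocks are independent and their number is linear in $n$, so the event $\mathcal A$ that some block is good has probability tending to one.

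Let $L_{J-w+1},\dots,L_{J+1}$ be the first good block, or the first block if none is good. For $D\ge0$, define
$$U_k(D)=u_k(J+1-k-D),\qquad N_k(D)=\nu_k(J+1-k-D).$$
On $\mathcal A$, agents in $L_{J-w+1},\dots,L_J$ have $\mathrm{lo}\ge0$ and $\mathrm{hi}\ge\tau$ at time zero. With either choice of initial state, it follows that
$$U_1(D)\ge\alpha\tau\,\mathbf 1_{\mathcal A}\mathbf 1_{\{D<w\}}-N_0(D)-N_0(D+1).\tag{10}$$

*A backward walk.* Fix the execution, a horizon $t$, and a starting point $0\le D_t<K$. Generate $D_{t-1},\dots,D_1$ with auxiliary randomness, whose expectation we write as $\mathbb E'$.

Given $D_{k+1}=D$, take $s=\alpha$ if $D\ge\ell-1$ and $s=0$ otherwise. With probability $s$, set $D_k=D+1-\ell$. With the remaining probability, let $D_k$ be whichever of $D$ and $D+1$ minimizes $U_k-N_k$. Iterating (9) gives
$$U_t(D_t)\ge\mathbb E'U_1(D_1)-\sum_{k=1}^{t-1}\mathbb E'N_k(D_k).\tag{11}$$

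Since $(1-\alpha)\beta+\alpha\beta^{1-\ell}\le\rho$, we have $\mathbb E'\beta^{D_k}\le\rho\,\mathbb E'\beta^{D_{k+1}}+\beta^\ell$. Writing $Q_s=Q+\rho^s\beta^K$, we obtain
$$\mathbb P'\{D_k\ge D\}\le Q_{t-k}\,\beta^{-D}.$$
In particular, $\mathbb P'\{D_1<w\}\ge1/2$ for large $t$. The choices of $D_t$ cover all layers, so (10) and (11) imply
$$\min_i\theta_i(t)\ge\frac{\alpha\tau}2\mathbf 1_{\mathcal A}-3\sum_{k=0}^{t-1}Q_{t-1-k}\sum_{D\ge0}\beta^{-D}N_k(D).\tag{12}$$

*Expectations.* For large $n$, each block is good with probability at most $1/2$. Condition on which blocks are good, which determines $J$. The mean of $\eta_i(0)^-$ becomes zero in a good block and at most doubles elsewhere. Later noise is unaffected. Hence $\mathbb EN_k(D)\le6r\,\mathbb E|\eta(k)|$.

Also $\sum_D\beta^{-D}\le2/\alpha$ and $\sum_{k<t}\rho^{t-1-k}\mathbb E|\eta(k)|\to0$. Taking expectations in (12), and using the bound $-Z$ on $\{Z\ge B\}$, we find
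$$\liminf_{t\to\infty}\mathbb E\min_i\theta_i(t)\ge\frac{\alpha\tau}2\,\mathbb P(\mathcal A\cap\{Z<B\})-\frac{36rQ\sigma}\alpha-\mathbb E\big[Z\mathbf 1_{\{Z\ge B\}}\big].$$
The middle term does not depend on $n$. Taking $n$ large and then $B$ large proves the theorem with $\kappa=\alpha/(8S)$. $\square$

## 6 Example

The simulation in [8] uses $f=1$, a $4$-robust graph, $c=1$ and $q=3/4$. For $f=1$ and $r=4$, all layers of the skip ring have seven nodes. Each of these nodes listens to the faulty agent, to the next layer, and to one node three layers ahead, so its in-degree is nine.

Run DP-MSR on this graph with the same $c$ and $q$, from zero initial conditions. This noise is private for $\delta=1/3$ and $\varepsilon=1$. For $n\ge96$, Propositions 1 and 2 show that an attack fixed in advance drives every expected state to order $\log n$. By Proposition 3, each variance stays below $3.05$ for all $n$. Chebyshev's inequality then shows that, at late times, each non-faulty state has order $\log n$ with probability tending to one as $n\to\infty$.

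## 7 Conclusions

We determined the worst-case error of DP-MSR on $r$-robust digraphs with $n\ge24r$ nodes, for $\varepsilon\le1$. Laplace noise is optimal up to a constant among zero-mean additive noise that is independent between agents. At fixed robustness the error grows like $\log n$, and under the noise assumptions of Theorem 3 this growth affects every $\alpha$-safe rule.

The lower bounds concern trimming rules, and do not apply to all private resilient algorithms. They also use faulty agents that all non-faulty agents hear. We leave open the worst-case error for (i) faulty agents of bounded out-degree, (ii) undirected graphs, and (iii) noise correlated between agents.

## References

[1] Z. Huang, S. Mitra, G. Dullerud. Differentially private iterative synchronous consensus. *WPES*, 2012.

[2] E. Nozari, P. Tallapragada, J. Cortés. Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design. *Automatica* 81, 2017.

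[3] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. *IEEE Symposium on Security and Privacy*, 2021.

[4] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. *ICML*, 2023.

[5] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898, 2026.

[6] N. H. Vaidya, L. Tseng, G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. *PODC*, 2012.

[7] H. J. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE Journal on Selected Areas in Communications* 31, 2013.

[8] D. Fiore, G. Russo. Resilient consensus for multi-agent systems subject to differential privacy requirements. *Automatica* 106:18–26, 2019. Statement numbers refer to arXiv:1805.08458.

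[9] D. Fiore, G. Russo. Resilient and private consensus in multi-agent systems. *European Control Conference*, 2019.

[10] B. Liu, C. Zhao, L. Chai, P. Cheng, J. Chen. Privacy-preserving resilient vector consensus. arXiv:2411.03633, 2024.

[11] M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[12] S. Bobkov, M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields* 107, 1997.

[13] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, S. Phillips. Biased random walks. *Combinatorica* 16, 1996.

[14] B. Charron-Bost, M. Függer, T. Nowak. Amortized averaging algorithms for approximate consensus. arXiv:1512.04222, 2015.
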